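# A Short NP-Hardness Proof for Deterministic Plans in Decision Trees with Skew-Symmetric Bilinear Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilbert and Spanjaard (2017) proved that it is NP-hard to find an optimal deterministic plan in a decision tree under Skew-Symmetric Bilinear (SSB) utility, with optimality defined by the minimax rule. Their result holds even for the SSB function that records only which of two numerical outcomes is larger. We give a simpler proof for that same function. The agent makes a single choice from a cycle of intransitive dice, and a plan is unbeaten exactly when it divides a list of integers into groups of equal sum. This one reduction gives strong NP-hardness in general, and ordinary NP-hardness with only nine distinct outcomes.

## 1 INTRODUCTION

This paper concerns sequential decisions under risk. A plan prescribes an action in each situation the agent may meet, and so produces a lottery over outcomes. Under Expected Utility (EU), every lottery has a score and a best plan is found by rolling back the decision tree. The SSB model (Fishburn, 1982) assigns scores to *pairs* of lotteries instead, and its preferences may cycle.

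**Example 1 (Three dice).** Consider three dice, each with three equally likely faces:

$$d_1=(4,5,9),\qquad d_2=(3,7,8),\qquad d_3=(2,6,10).$$

Die $d_1$ shows a larger number than $d_2$ in five of the nine possible rolls. The same is true of $d_2$ against $d_3$, and of $d_3$ against $d_1$. As in rock-paper-scissors, the only way to be beaten by no die is to use each of them with probability $1/3$.

Because of such cycles, every deterministic plan may be beaten by another. Gilbert and Spanjaard (2017) therefore call a plan optimal when its worst defeat, evaluated at the root, is as small as possible. Their Theorem 1 states that finding such a plan among the deterministic ones is NP-hard. This is the theorem we reprove.

Example 1 contains the idea. Let chance draw an item with probability proportional to its weight, and let the agent choose a die after seeing the item. A deterministic agent can use each die with probability $1/3$ only by dividing the items into three groups of equal weight, which is an NP-hard task. With a longer odd cycle of dice, the same argument gives strong NP-hardness. Table 1 compares the two proofs.

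| | Gilbert and Spanjaard | This paper |
|---|---|---|
| Source problem | 3-SAT | number partitioning |
| Plans | truth assignments and clause tests | assignments of dice |
| Lotteries | two families, with a tuned probability | one family of fair dice |
| To be verified | three properties, for each of two SSB functions | one identity, for one SSB function |
| Distinct outcomes | grow with the formula | nine for ordinary hardness |

Table 1: The two reductions.

## 2 RELATED WORKS

**SSB utility in sequential decisions.** Gilbert et al. (2015) optimized SSB utility in finite-horizon Markov decision processes. For decision trees, Gilbert and Spanjaard (2017) gave the only earlier proof of the hardness theorem that we know of. They encode truth assignments as plans, and add at the root one option per clause, which defeats the assignments violating that clause. They first use an SSB function built for this purpose. They then simulate its outcomes by numerical lotteries, so that preferences over sure outcomes become transitive. Our proof needs neither the added options nor the simulation. Their paper also gives polynomial algorithms for randomized plans and for weighted expected utility, which we do not revisit. Colaço Carr et al. (2026) give a polynomial algorithm for randomized policies in a unichain infinite-horizon model.

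**Pure strategies in games.** Computing a pure maxmin strategy is NP-hard in two-player games with chance moves and imperfect information (Blair et al., 1996; Hansen et al., 2007; see Li et al., 2025, for a systematic study). We take from this literature the device of letting chance draw a weighted item for a player to place in a bin. To our recollection, it appears in Hansen et al. (2007). In a general game, a reduction is free to design the payoffs and the opponent's options. Here both sides choose plans in the same tree, and the payoff is a fixed comparison of two numbers.

**Intransitive dice.** Cycles of dice were popularized by Gardner (1970), and Finkelstein and Thorp (2007) construct cycles of arbitrary length with equal means. Conrey et al. (2016) and Hulko and Whitmeyer (2017) study *one-step dice*, obtained from the standard die by moving one pip from one face to another. We apply this move to a die whose faces are spaced three apart, in such a way that dice that are not neighbours in the cycle tie.

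## 3 SSB MODEL

An SSB function on a set $\mathcal X$ of outcomes is a map $\varphi:\mathcal X^2\to\mathbb R$ with $\varphi(x,y)=-\varphi(y,x)$. It extends to finitely supported lotteries by

$$\varphi(p,q)=\sum_{x,y}p(x)\,q(y)\,\varphi(x,y).$$

The extension is skew-symmetric, and is linear in each argument with respect to mixtures. Lottery $p$ is preferred to $q$ when $\varphi(p,q)>0$.

Our reduction uses integer outcomes and the function

$$\varphi(x,y)=\operatorname{sgn}(x-y). \tag{1}$$

Sure outcomes are then ranked in their usual order. The number $\varphi(p,q)$ is the probability that a draw from $p$ exceeds an independent draw from $q$, less the probability of the reverse.

## 4 DECISION TREE

A decision tree is a finite rooted tree made of decision nodes, chance nodes and leaves. The edges leaving a chance node carry rational probabilities that sum to one, and each leaf carries an outcome. A deterministic plan, or *strategy*, selects one outgoing edge at each decision node it can reach. We write $\Delta$ for the set of these strategies and $p_\delta$ for the lottery produced by $\delta\in\Delta$.

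The worst defeat of $\delta$ is

$$r(\delta)=\max_{\delta'\in\Delta}\varphi(p_{\delta'},p_\delta).$$

Taking $\delta'=\delta$ shows that $r(\delta)\ge0$. The optimization problem is to find a strategy attaining

$$(\mathcal D):\qquad \min_{\delta\in\Delta} r(\delta).$$

## 5 OPTIMIZING THE SSB CRITERION

We first extend Example 1 to $k\ge3$ dice with $k$ equally likely faces each. Dice and faces are indexed cyclically by $1,\dots,k$. Die $d_i$ is obtained from $(3,6,\dots,3k)$ by moving one pip from face $i+1$ to face $i$. Thus its face $t$ shows $3t+e_i(t)$, where

$$e_i(i)=1,\qquad e_i(i+1)=-1,\qquad e_i(t)=0\ \text{ otherwise.}$$

**Lemma 1.** *For the function (1),*

$$k^2\varphi(d_i,d_j)=\begin{cases}1&\text{if } j=i+1,\\ -1&\text{if } j=i-1,\\ 0&\text{otherwise.}\end{cases}$$

*Proof.* If the two dice land on faces with different indices, the larger index wins. The rolls $(s,t)$ and $(t,s)$ with $s\ne t$ therefore cancel, leaving

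$$k^2\varphi(d_i,d_j)=\sum_{t=1}^k\operatorname{sgn}\bigl(e_i(t)-e_j(t)\bigr).$$

If $j=i+1$, the nonzero differences are $1,-2,1$, at $t=i,\,i+1,\,i+2$, and their signs sum to $1$. If $j\notin\{i-1,i,i+1\}$, they are $1,-1,-1,1$, at $t=i,\,i+1,\,j,\,j+1$, and their signs sum to $0$. Skew-symmetry gives the cases $j=i-1$ and $j=i$. ∎

We reduce from the following standard problem.

INSTANCE: positive integers $a_1,\dots,a_n$, $k$ and $B$, with $2\le k\le n$ and $a_1+\dots+a_n=kB$.

QUESTION: can $n$ items of weights $a_1,\dots,a_n$ be divided into $k$ groups of weight $B$ each?

For $k=2$ this is PARTITION, which is NP-complete (Karp, 1972). For variable $k$ it contains 3-PARTITION, and so is NP-complete even when the weights are bounded by a polynomial in $n$ (Garey and Johnson, 1979, problem SP15). The second fact is needed only for the word "strongly" below.

**Theorem 1.** *Problem $(\mathcal D)$ is strongly NP-hard, even for $\varphi(x,y)=\operatorname{sgn}(x-y)$. For this function, it remains NP-hard in the ordinary sense when all outcomes belong to $\{2,\dots,10\}$.*

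*Proof.* We may assume that $k$ is odd. If it is even, add an item of weight $B$ and increase $k$ by one. The new item must form a group by itself, so the answer is unchanged.

Build the tree of Figure 1. The root has a single edge, leading to a chance node that draws item $\ell$ with probability $a_\ell/(kB)$. The agent is then at a decision node $D_\ell$, where she chooses one of $d_1,\dots,d_k$. The chosen die is rolled to give the outcome. The tree has $nk^2$ leaves and is built in polynomial time.

```
                 a_1/kB
               +--------[D_1]--- choose and roll one of d_1, ..., d_k
 [root]---(C)--+          ...
               +--------[D_n]--- choose and roll one of d_1, ..., d_k
                 a_n/kB
```
Figure 1: The tree used in the reduction.

A strategy $\delta$ is an assignment of items to dice. If $W_j$ is the total weight assigned to $d_j$, then

$$p_\delta=\sum_{j=1}^k\frac{W_j}{kB}\,d_j.$$

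Every strategy thus produces a mixture of the dice, and each die is itself produced by the strategy that always chooses it. By bilinearity and Lemma 1,

$$r(\delta)=\max_i\varphi(d_i,p_\delta)=\frac{1}{k^3B}\,\max_i\,(W_{i+1}-W_{i-1}). \tag{2}$$

The $k$ differences in (2) sum to zero, so $r(\delta)=0$ if and only if $W_{i+1}=W_{i-1}$ for all $i$. Since $k$ is odd, steps of two visit every index. Hence

$$r(\delta)=0\iff W_1=\dots=W_k=B.$$

As $r\ge0$, the required division exists if and only if an optimal strategy is such a division. One solution of $(\mathcal D)$ therefore answers the question.

Starting from 3-PARTITION, the size of the tree, its outcomes, and the numerators and denominators of its probabilities are all bounded by a polynomial in the number $n+1$ of decision nodes. This gives strong NP-hardness. Starting from PARTITION, we obtain $k=3$ and the dice of Example 1, whose outcomes are $2,\dots,10$. ∎

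The proof also recovers the NP-completeness of the threshold problem, which asks whether some $\delta\in\Delta$ satisfies $r(\delta)\le\alpha$ for a given rational $\alpha$. Here $\varphi$ is either (1) or a rational table supplied with the tree. Hardness is the case $\alpha=0$ above. For membership in NP, guess $\delta$ and compute $V(x)=\varphi(x,p_\delta)$ at each leaf. Then $r(\delta)$ is the largest expected value of $V$ over all strategies. It is obtained in polynomial time by working up from the leaves, taking expectations at chance nodes and maxima at decision nodes.

## 6 CONCLUSION

The hardness of finding an SSB optimal deterministic plan already arises when the agent makes one real choice after one chance event, and cares only about obtaining the larger number. With the odd cycles of dice above, an unbeaten plan must use all the dice equally often. A randomized plan can do so by choosing uniformly at every node, whereas a deterministic plan must solve a partition problem.
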